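\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Over-the-Air Formation Control: A One-Step Proof of the Communication-Rate and Geometry-Aware Convergence Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Epp, Molinari and Raisch for over-the-air formation control of heterogeneous agents.
The hypotheses are theirs: the communication matrices mix uniformly over windows of fixed length, each agent approaches its reference or a point on the way to it exponentially, and the relative tracking error at the next update is below an explicit threshold.
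We regard incomplete motion and tracking error as a single remainder, which convexity bounds directly.
A finite sum of diameters then decreases at every update.
The proof needs neither an ergodicity estimate for modified communication matrices nor the propagation of errors through a window.
It also yields thresholds that are never more restrictive than the original ones, and strictly less so for windows of two or more updates.
\end{abstract}

\section{Introduction}
A group of autonomous agents can reach a formation by agreeing on a common point and keeping prescribed offsets from it.
This reduces formation control to consensus~\cite{olfati,ren}.
On a wireless network, the weighted averages needed for consensus can be formed by the channel itself, since simultaneous transmissions add up at the receiver.
This is known as over-the-air (OTA) computation~\cite{goldenbaum}.

OTA formation control was developed for single integrators in~\cite{molinari2019}, and sampled reference updates for non-holonomic robots were analyzed in~\cite{borzone}.
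For heterogeneous agents and uniformly mixing communication, Epp, Molinari and Raisch~\cite{emr} proved two results.
Their Theorem~1 states that exponential tracking leads to the formation if the updates are far enough apart.
Their Theorem~2, which contains the first, allows agents to cover only part of the way to their references.
Its proof absorbs the partial motion into modified communication matrices, shows that products of these matrices still mix, and bounds the errors accumulated over a mixing window.

We prove both theorems, with their explicit thresholds, from one Lyapunov inequality for the original matrices.
The tools have well-known precedents.
Summing a function along a finite piece of trajectory, so that a multi-step decrease becomes a one-step decrease, is the Massera-type construction of Geiselhart, Gielen, Lazar and Wirth~\cite{geiselhart}.
Alghunaim~\cite{alghunaim} recently used a quadratic, infinite-horizon version for gradient tracking under window mixing.
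Splitting a common part off an averaging step is Doeblin's device for Markov chains, and the corresponding entrywise matrix inequality is the starting point of~\cite[Lemma~1]{emr}.
Our contribution is to put everything outside this common part into the disturbance and to discount the sum accordingly.
The cost of partial motion then cancels exactly against the gain from the discount.

Sections~\ref{sec:prelim} to~\ref{sec:control} recall the model of~\cite{emr}.
The whole proof is in Section~\ref{sec:analysis}.
Section~\ref{sec:comparison} compares it with the original, and Section~\ref{sec:conclusion} gives a summary.

\subsection*{Notation}
Agents are indexed by $i,j\in\{1,\dots,n\}$ and updates by $k\in\N_0$.
The norm $\|\cdot\|$ is Euclidean.
For $z=(z_1,\dots,z_n)\in(\R^2)^n$, let $\conv(z)$ be the convex hull of the points $z_i$, and define the seminorm
\[
\Delta(z)=\max_{i,j}\|z_i-z_j\|.
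\]
A matrix $A\in\R^{n\times n}$ acts by $(Az)_i=\sum_j A_{ij}z_j$.
If $A$ is row-stochastic, i.e., nonnegative with unit row sums, its coefficient of ergodicity is $\tau_1(A)=\frac12\max_{i,j}\sum_s|A_{is}-A_{js}|\le1$.
An empty matrix product is the identity.

\section{Preliminaries}\label{sec:prelim}
Agent $i$ has position $p_i(t)\in\R^2$ and a prescribed offset $d_i\in\R^2$.
We say that the agents \emph{achieve the formation} if there is a point $c\in\R^2$ with
\[
\lim_{t\to\infty}p_i(t)=c+d_i\quad\text{for all }i.
\]
This implies the objective of~\cite{emr}, where $c$ may depend on time.

Updates take place at times $t_k$ with $t_{k+1}-t_k\ge\check T>0$.
At time $t_k$, agent $i$ obtains a reference $r_{i,k}$.
Its dynamics and controller enter only through the following property.

\begin{assumption}\label{as:track}
There are constants $C_i\ge1$, $\lambda_i>0$ and $\sigma_{i,k}\in(0,1]$ such that the points
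\[
s_{i,k}=(1-\sigma_{i,k})p_i(t_k)+\sigma_{i,k}r_{i,k}
\]
satisfy, for all $i$, $k$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:track}
\|p_i(t)-s_{i,k}\|\le C_ie^{-\lambda_i(t-t_k)}\|p_i(t_k)-s_{i,k}\|.
\end{equation}
\end{assumption}

\begin{remark}
This is~\cite[Assumption~3]{emr} applied on each interval, with interval-dependent fractions $\sigma_{i,k}$ as in~\cite[Theorem~2]{emr}.
The case $\sigma_{i,k}\equiv1$ corresponds to~\cite[Assumption~1]{emr}.
Both assumptions force $C_i\ge1$ when evaluated at the initial time.
\end{remark}

We write $\beta_i=C_ie^{-\lambda_i\check T}$ and
\[
\hat\beta=\max_i\beta_i,\quad
\check\sigma=\inf_{i,k}\sigma_{i,k},\quad
\hat\delta=\sup_{i,k}\sigma_{i,k}\beta_i.
\]

\section{Communication Model}
When the agents broadcast together, each obtains a sum of its own and its neighbors' values, weighted by unknown positive gains.
Dividing by the result of a broadcast of the constant $1$ turns this sum into a convex combination~\cite{molinari2018}.
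The weights at time $t_k$ thus form a row-stochastic matrix $H_k$.
We impose the mixing condition of~\cite[Assumption~2]{emr}.

\begin{assumption}\label{as:mix}
For some integer $L\ge1$ and some $\mu\in(0,1]$,
\[
\tau_1(H_{k+L-1}\cdots H_k)\le1-\mu\quad\text{for all }k.
\]
\end{assumption}

\section{Control Strategy}\label{sec:control}
\subsection*{Jump Dynamics}
At time $t_k$, agent $i$ transmits $x_{i,k}=p_i(t_k)-d_i$.
With $x_k=(x_{1,k},\dots,x_{n,k})$, the received averages and the new references are
\[
y_k=H_kx_k,\qquad r_{i,k}=d_i+y_{i,k}.
\]
An update leaves the positions unchanged.

\subsection*{Flow Dynamics}
Until time $t_{k+1}$, agent $i$ keeps the reference $r_{i,k}$ and moves subject to~\eqref{eq:track}.

\section{Convergence Analysis}\label{sec:analysis}
We use two standard facts.
First, $\conv(z)$ has diameter $\Delta(z)$, because the difference of two of its points is a convex combination of the vectors $z_i-z_j$.
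Second, every row-stochastic $A$ satisfies (cf.~\cite[Theorem~3.1]{seneta})
\begin{equation}\label{eq:dob}
\Delta(Az)\le\tau_1(A)\Delta(z)\le\Delta(z).
\end{equation}
Indeed, the positive and negative parts of the difference of rows $i$ and $j$ have the same mass $m\le\tau_1(A)$.
Hence $(Az)_i-(Az)_j=m(u-v)$ for some $u,v\in\conv(z)$.

Let $D_k=\Delta(x_k)$.
Since $x_{i,k}$ and $y_{i,k}$ lie in $\conv(x_k)$, we have $\|p_i(t_k)-s_{i,k}\|\le\sigma_{i,k}D_k$.
At $t=t_{k+1}$, inequality~\eqref{eq:track} therefore gives
\begin{equation}\label{eq:step}
\begin{aligned}
x_{i,k+1}&=(1-\sigma_{i,k})x_{i,k}+\sigma_{i,k}y_{i,k}+e_{i,k},\\
\|e_{i,k}\|&\le\sigma_{i,k}\beta_iD_k.
\end{aligned}
\end{equation}

\emph{It suffices to show that $D_k$ decays geometrically.}
By~\eqref{eq:track}, $\|p_i(t)-p_i(t_k)\|\le(1+C_i)D_k$ on $[t_k,t_{k+1}]$.
If $\sum_kD_k<\infty$, then each $p_i(t)$ converges, and the limits of the $p_i(t)-d_i$ agree because $D_k\to0$.

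\subsection*{General Convergence Condition}
Both theorems rest on the following lemma.

\begin{lemma}\label{lem}
Let Assumption~\ref{as:mix} hold.
Let $\sigma\in(0,1]$, $\delta>0$ and $S=1+\sigma+\dots+\sigma^{L-1}$.
If $\gamma=\sigma^L\mu-2\delta S$ is positive and $w_k=x_{k+1}-\sigma H_kx_k$ satisfies
\begin{equation}\label{eq:rem}
\Delta(w_k)\le(1-\sigma+2\delta)D_k\quad\text{for all }k,
\end{equation}
then $D_k\le S(1-\gamma/S)^kD_0$.
\end{lemma}

\begin{proof}
Consider the seminorms
\[
V_k(z)=\sum_{\ell=0}^{L-1}\sigma^\ell\,\Delta(H_{k+\ell-1}\cdots H_kz).
\]
By~\eqref{eq:dob}, $\Delta\le V_k\le S\Delta$.
The sum $V_{k+1}(\sigma H_kx_k)$ is the sum $V_k(x_k)$ with $\ell$ running from $1$ to $L$ instead.
It loses the term $D_k$ and gains a term that is at most $\sigma^L(1-\mu)D_k$, by~\eqref{eq:dob} and Assumption~\ref{as:mix}.
Since $S(1-\sigma)=1-\sigma^L$,
\begin{align*}
V_{k+1}(x_{k+1})
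&\le V_{k+1}(\sigma H_kx_k)+S\Delta(w_k)\\
&\le V_k(x_k)-D_k+\sigma^L(1-\mu)D_k\\
&\qquad+(1-\sigma^L+2\delta S)D_k\\
&=V_k(x_k)-\gamma D_k\\
&\le(1-\gamma/S)V_k(x_k).
\end{align*}
The claim follows from $D_k\le V_k(x_k)$ and $V_0(x_0)\le SD_0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:track} and~\ref{as:mix} hold with $\sigma_{i,k}\equiv1$.
If
\[
\check T>\check T^*:=\max_i\frac1{\lambda_i}\ln\frac{2LC_i}{\mu},
\]
then $D_k$ decays geometrically and the agents achieve the formation.
\end{theorem}

\begin{proof}
The condition says that $2L\hat\beta<\mu$, and~\eqref{eq:step} gives $\Delta(x_{k+1}-H_kx_k)\le2\hat\beta D_k$.
Apply Lemma~\ref{lem} with $\sigma=1$ and $\delta=\hat\beta$.
\end{proof}

\subsection*{Geometry-Aware Convergence Condition}
We now allow arbitrary fractions $\sigma_{i,k}$.
Condition~(a) below is the one that Lemma~\ref{lem} produces, and condition~(b) is that of~\cite[Theorem~2]{emr}.

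\begin{theorem}\label{thm:geo}
Let Assumptions~\ref{as:track} and~\ref{as:mix} hold.
Then $D_k$ decays geometrically and the agents achieve the formation if
\begin{equation}\tag{a}
\hat\delta<\frac{\check\sigma^L\mu}{2(1+\check\sigma+\dots+\check\sigma^{L-1})},
\end{equation}
or if, for all $i$ and $k$,
\begin{equation}\tag{b}
\sigma_{i,k}\beta_i<\theta:=\tfrac12\big((1+\check\sigma^L\mu)^{1/L}-1\big).
\end{equation}
\end{theorem}

\begin{proof}
Either condition forces $\check\sigma>0$.
For $0<\sigma\le\sigma_{i,k}$, equation~\eqref{eq:step} shows that the $i$th entry of $w_k=x_{k+1}-\sigma y_k$ is
\[
w_{i,k}=(1-\sigma_{i,k})x_{i,k}+(\sigma_{i,k}-\sigma)y_{i,k}+e_{i,k}.
\]
The two coefficients are nonnegative and add up to $1-\sigma$.
Thus $w_{i,k}-e_{i,k}$ lies in $(1-\sigma)\conv(x_k)$, a set of diameter $(1-\sigma)D_k$.
Whenever $0<\sigma\le\min\{\sigma_{i,k},\sigma_{j,k}\}$, it follows that
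\begin{equation}\label{eq:pair}
\|w_{i,k}-w_{j,k}\|\le(1-\sigma+\sigma_{i,k}\beta_i+\sigma_{j,k}\beta_j)D_k.
\end{equation}
In particular, \eqref{eq:rem} holds with $\sigma=\check\sigma$ and $\delta=\hat\delta$.
Condition~(a) says that $\gamma>0$, so Lemma~\ref{lem} applies.

For $L\ge2$, condition~(b) implies~(a), since
\[
2\hat\delta S\le2L\theta<(1+2\theta)^L-1=\check\sigma^L\mu.
\]

For $L=1$, condition~(b) reads $\sigma_{i,k}\beta_i<\check\sigma\mu/2$.
It differs from~(a) only by allowing equality in the supremum, and it implies $\hat\beta<\mu/2$.
Given $k$ and two agents, label them so that $\sigma:=\sigma_{i,k}\le\sigma_{j,k}$.
Then $\sigma_{j,k}\beta_j\le\sigma\mu/2$ and $\Delta(y_k)\le(1-\mu)D_k$, so~\eqref{eq:pair} yields
\begin{align*}
&\|x_{i,k+1}-x_{j,k+1}\|\\
&\quad\le\big(\sigma(1-\mu)+1-\sigma+\sigma\hat\beta+\sigma\mu/2\big)D_k\\
&\quad\le\big(1-\check\sigma(\mu/2-\hat\beta)\big)D_k.
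\end{align*}
Hence $D_k$ decays geometrically in this case too.
\end{proof}

\begin{remark}
The decay of $D_k$ uses~\eqref{eq:track} only at $t=t_{k+1}$.
If only this end-of-interval bound is assumed, both theorems hold for the sampled positions $p_i(t_k)$.
\end{remark}

\section{Comparison with the Original Analysis}\label{sec:comparison}
The proof in~\cite{emr} works with the matrices $I-\Sigma_k+\Sigma_kH_k$, where $\Sigma_k=\operatorname{diag}(\sigma_{1,k},\dots,\sigma_{n,k})$.
Beyond~\eqref{eq:dob} and~\eqref{eq:step}, which both proofs use, it has three ingredients:
\begin{enumerate}
\item a mixing lemma for products of the modified matrices, based on entrywise comparison and a second formula for $\tau_1$ in terms of row overlaps;
\item an expansion of the perturbed recursion over $L$ steps;
\item a bound on the growth of the disagreement inside the window, which is substituted into that expansion.
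\end{enumerate}
The present proof uses none of these.
It needs only the convexity bound~\eqref{eq:pair} and the index shift in Lemma~\ref{lem}, and it never follows the perturbed system for more than one update.

Two short passages of Section~\ref{sec:analysis} treat points that the original argument leaves implicit.
One is the motion between updates, where we also obtain a constant limit $c$.
The other is the last paragraph of the proof of Theorem~\ref{thm:geo}.
The contraction estimate of~\cite{emr} needs $\hat\delta<\theta$, whereas~(b) gives only $\hat\delta\le\theta$ if the $\sigma_{i,k}$ take infinitely many values.
When $\hat\delta<\theta$, that paragraph can be omitted.

Nothing is lost in the constants.
The waiting time obtained in the proof of~\cite[Theorem~1]{emr} is
\[
\frac1{\min_i\lambda_i}\ln\frac{2\max_iC_i}{(1+\mu)^{1/L}-1}.
\]
By Bernoulli's inequality, $(1+\mu)^{1/L}-1\le\mu/L$.
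This time is therefore at least our $\check T^*$, and strictly larger for $L\ge2$.
Likewise, the right-hand side of~(a) is at least
\[
\frac{L}{1+\check\sigma+\dots+\check\sigma^{L-1}}\,\theta\ \ge\ \theta,
\]
and it exceeds $\theta$ for $L\ge2$ and $\check\sigma>0$.
For example, with $L=5$ and $\check\sigma=1/2$, the certified error tolerance grows by a factor of more than $2.5$ for every $\mu$.
The conditions are sufficient, and we do not claim that they are necessary.

\section{Conclusion}\label{sec:conclusion}
Under the tracking and mixing assumptions of~\cite{emr}, each update is a fixed fraction of the ideal averaging step plus a remainder of controlled diameter.
A discounted sum of $L$ diameters turns this observation into a one-step contraction.
This gives the communication-rate and geometry-aware theorems of~\cite{emr} by a single short argument, with less restrictive thresholds whenever $L\ge2$.

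\end{document}
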